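\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\mbB}{\mathbf{B}}
\newcommand{\mbD}{\mathbf{D}}
\newcommand{\mbF}{\mathbf{F}}
\newcommand{\mbK}{\mathbf{K}}
\newcommand{\mbL}{\mathbf{L}}
\newcommand{\mbQ}{\mathbf{Q}}
\newcommand{\mbR}{\mathbf{R}}
\newcommand{\mbS}{\mathbf{S}}
\newcommand{\mbT}{\mathbf{T}}
\newcommand{\mbU}{\mathbf{U}}
\newcommand{\mbZ}{\mathbf{Z}}
\newcommand{\mrI}{\mathrm{I}}
\newcommand{\mrh}{\mathrm{h}}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\title{Power-Law Growth of Uncertainty in Nonstochastic State Estimation\\ between the Zero-Error and List Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state of a linear plant can be estimated with uniformly bounded error over a noisy channel without feedback only if the plant's entropy rate $H$ is at most the zero-error capacity $C_0$. This paper asks how large the set of states consistent with the received data must become when $H>C_0$. The channel is finite, memoryless and has no feedback. The plant is observable, and its disturbances range freely over a ball of any positive radius. Let $C_\infty$ be the zero-error capacity for large lists. It is shown that if $C_0<H<C_\infty$, then the worst-case volume of this set grows at least like a positive power of time under every coder, and at most like a power smaller than one under a suitable coder. For $H>C_\infty$ it grows exponentially. Thus, in contrast to block coding, no fixed number of candidate estimates raises the threshold $C_0$. Explicit bounds on the optimal power are derived. They match asymptotically as $H\to0$ on every channel with $C_0=0<C_\infty$. They also match, in the limit of long packets, on parallel links of which at most half are corrupted at a time.
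\end{abstract}

\section{INTRODUCTION}

Nonstochastic information theory describes what a receiver knows by a set, namely the range of values consistent with its observations. There are two quite different ways to turn such sets into a measure of information. The {\em 0-information} $\mrI_0$ of Shingin and Ohta \cite{shingin} compares the sizes of the prior and posterior ranges. The {\em maximin information} $\mrI_*$ of Nair \cite{nair} ignores sizes, and counts the classes into which overlapping posterior ranges merge.

Nair showed that the peak rate of $\mrI_*$ across a memoryless channel is the zero-error capacity $C_0$. He deduced that $C_0$ is the threshold on the entropy rate $H$ of a linear time-invariant (LTI) plant for uniformly bounded estimation errors, as Matveev and Savkin \cite{matveev} had found for stochastic channels. He also remarked that it was unclear how to use the size-based approach in the presence of channel errors.

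This leaves a natural question: {\em when $H>C_0$, how large must the posterior range of the state be?} Unbounded errors mean only that it has unbounded diameter. It could still consist of two small balls far apart, and a receiver that could always name two such balls would know a great deal. Block coding suggests that something like this should be possible. Elias \cite{elias} showed that a decoder which may output a list of fixed size can work without error at any rate below a constant $C_\infty$, which is often much larger than $C_0$. Moreover, $C_\infty$ is exactly the peak rate of $\mrI_0$ (Lemma \ref{I0lem}). One might therefore expect $\mrI_*$ to decide whether the diameter can be kept bounded, and $\mrI_0$ whether the volume can.

The main result of this paper is that this expectation fails, and that a power law holds instead. Take a finite memoryless channel without feedback, and an observable plant whose disturbances fill a ball. If $C_0<H<C_\infty$, then the optimal growth exponent $\beta$ of the worst-case volume, as a power of time, satisfies
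\begin{equation}
0<\left(\log\frac{\Gamma-C_0}{H-C_0}\right)^{-1}\le\beta\le\left(\log\frac{\Gamma-E_1}{H-E_1}\right)^{-1}<1 .
\label{introbnd}
\end{equation}
Here logarithms are binary, $\Gamma$ is the log-cardinality of the output alphabet, and $E_1=2C_\infty-\Gamma$ is a Gilbert--Varshamov-type lower bound on $C_0$. The two bounds are the same function, evaluated at $C_0$ and at $E_1$, so they determine $\beta$ in limits where that lower bound is tight. For instance, let three links carry long packets, with any one link corrupted at each time. A plant that generates one and a half packets of entropy per step then has $\beta\to1/2$.

Section \ref{chansec} recalls the channel model and relates $\mrI_0$ to list capacities. Section \ref{treesec} proves the two coding theorems behind (\ref{introbnd}): lists must grow polynomially in every tree code of rate above $C_0$ (Theorem \ref{lowerthm}), and an expurgated random tree code of rate below $C_\infty$ makes them grow sublinearly (Theorem \ref{upperthm}). Section \ref{estsec} applies these to state estimation (Theorem \ref{mainthm}) and identifies cases in which the exponents match. It also shows that the power law disappears if the noise is removed from the plant or feedback is added to the channel.

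\section{Uncertain Channels and 0-Information}
\label{chansec}

The terminology is that of \cite{nair}. An {\em uncertain variable} is a function on a sample space that carries no measure. Its range is written $\llb X\rrb$, and its range over the samples with $Y=y$ is written $\llb X|y\rrb$. Variables are {\em unrelated} if their joint range is the product of their ranges. The notation $X\leftrightarrow Y\leftrightarrow Z$ means that $X$ and $Z$ are unrelated given each value of $Y$.

Throughout, the channel has finite input and output alphabets $\mbS$ and $\mbQ$, and each input $s$ has a nonempty set $\mbT(s)\subseteq\mbQ$ of possible outputs. It is memoryless:
\[
\llb Q(0:t)|s(0:t)\rrb=\mbT(s(0))\times\cdots\times\mbT(s(t)).
\]
Put $\mbR(q):=\{s:q\in\mbT(s)\}$, and extend $\mbR$ to output words by Cartesian products. Inputs {\em have a common output} if they all lie in one set $\mbR(q)$. Write $\Gamma:=\log|\mbQ|$.

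\begin{dfn}[List Capacities]
For $\ell\ge1$, let $M_\ell(t)$ be the largest size of a family of words in $\mbS^t$ such that each $\mbR(q)$, $q\in\mbQ^t$, contains at most $\ell$ members. Repetitions are allowed and are counted. Define
\[
C_{0,\ell}:=\limsup_{t\to\infty}\frac{\log M_\ell(t)}{t},\qquad
C_\infty:=-\log\min_P\max_{q\in\mbQ}P(\mbR(q)),\qquad
E_\ell:=C_\infty-\frac{\Gamma-C_\infty}{\ell},
\]
where $P$ ranges over the probability distributions on $\mbS$. The zero-error capacity is $C_0:=C_{0,1}$.
\end{dfn}

$\diamondsuit$

{\bf Remarks:} For $\ell=1$ the upper limit is a limit, by superadditivity. The quantity $C_\infty$ is Shannon's fractional packing bound \cite{shannon}, and Elias \cite{elias} proved that $C_{0,\ell}\to C_\infty$. Since the sets $\mbR(q)$ cover $\mbS$, $C_\infty\le\Gamma$. The number $E_\ell$ is the usual random-coding rate for lists of size $\ell$, and may be negative.

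Given $P$, let $p_j$ be the probability that $j$ independent inputs with distribution $P$ have a common output; see \cite{noorzad} for the role of these numbers in random block codes. If $P$ attains $C_\infty$, then a union bound gives
\begin{equation}
p_j\le 2^{\Gamma-jC_\infty}.
\label{union}
\end{equation}
Shannon's inequality $C_0\ge-\log p_2$ \cite[Theorem 1]{shannon} therefore yields $E_1\le C_0$.

For finite-valued variables, the 0-information is
\[
\mrI_0[X;Y]:=\log\frac{|\llb X\rrb|}{\max_y|\llb X|y\rrb|}.
\]
The next lemma restates the packing bound in these terms.

\begin{lem}[Peak 0-Information Rate]
\label{I0lem}
Every probability distribution on $\mbS^t$ gives mass at least $2^{-tC_\infty}$ to some set $\mbR(q)$, $q\in\mbQ^t$. Furthermore, the supremum of $\mrI_0[S(0:t-1);Q(0:t-1)]/t$ over $t\ge1$ and all uncertain inputs is $C_\infty$.
\end{lem}

{\em Proof:} See appendix \ref{I0pf}. $\Box$

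\section{Lists in Tree Codes}
\label{treesec}

A disturbed plant reveals its uncertainty to the coder gradually. This section studies the corresponding coding problem, in which message digits arrive one at a time.

\begin{dfn}[Tree Codes and Lists]
Let $\mbD$ be a set of $m$ digits. An $(m,\tau)$ {\em tree code} $\phi$ assigns a label $\phi(z)\in\mbS^\tau$ to each nonempty finite word $z$ over $\mbD$. The {\em list} of an output $q=(q_1,\dots,q_k)\in(\mbQ^\tau)^k$ is
\[
\mbL(q):=\{d_1\cdots d_k\in\mbD^k:\ \phi(d_1\cdots d_i)\in\mbR(q_i)\text{ for all }i\in[1:k]\}.
\]
The largest size of a list at depth $k$ is denoted $L_\phi(k)$.
\end{dfn}

$\diamondsuit$

No distance property is included in this definition, so every causal encoder of a digit stream is a tree code.

\subsection{Previous Work}

Schulman \cite{schulman} proved that tree codes with good distance exist, and Sahai and Mitter \cite{sahai} connected causal codes with the control of disturbed plants. The closest work on lists is that of Braverman and Efremenko \cite{braverman}. For an adversary that corrupts a fraction of the symbols, they used random labels to obtain tree codes whose lists have bounded size on average over the levels. Such a guarantee allows the list at one level to be linear in the depth. It leaves open whether the lists at all levels can be kept bounded.

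For the channels considered here, the results below show that this is impossible at any rate above $C_0$. They also replace the linear bound by a smaller power.

\subsection{Lists Must Grow}

For $B<R<\Gamma$, define
\begin{equation}
F_\ell(B,R):=\frac{\log(\ell+1)}{\log\dfrac{\Gamma-B}{R-B}}.
\label{defF}
\end{equation}
This function is positive, continuous, and decreasing in $B$.

\begin{thm}[Polynomial Lower Bound]
\label{lowerthm}
Let $C_{0,\ell}<R<\Gamma$, $0<b<F_\ell(C_{0,\ell},R)$ and $m\ge2^{\tau R}$. Then there is a $k^*$ such that every $(m,\tau)$ tree code satisfies $L_\phi(k)\ge k^b$ for all $k\ge k^*$.
\end{thm}

The idea is to classify past messages by the future outputs that would give them large lists. Once the past is a constant multiple of the length of the future, a typical class is too big to be a list-$\ell$ code. Hence $\ell+1$ members of one class can be confused, and a single future output then produces all of their large lists at once. To obtain the right constant, the induction keeps track of most messages instead of just one.

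Call a word {\em $J$-safe} if every list containing it has fewer than $J$ members. Let $\psi(k,J)$ be the largest fraction of $J$-safe words in $\mbD^k$, over all $(m,\tau)$ tree codes. Every word lies in some list, so $\psi(k,1)=0$.

\begin{lem}[List Multiplication]
\label{multlem}
For all positive integers $k,k',J$ and $\ell$,
\begin{equation}
\psi\big(k'+k,(\ell+1)J\big)\le\psi(k,J)+\frac{(\ell+1)J\,|\mbQ|^{\tau k}M_\ell(\tau k')}{m^{k'+k}}.
\label{mult}
\end{equation}
\end{lem}

{\em Proof:} Fix a code $\phi$. For $u\in\mbD^{k'}$, let $\mbL_u(\cdot)$ denote the lists of the tree code $\phi_u(z):=\phi(uz)$. For outputs $q'$ and $q$ of $k'$ and $k$ blocks respectively,
\begin{equation}
\mbL(q'q)=\{uz:\ u\in\mbL(q'),\ z\in\mbL_u(q)\}.
\label{split}
\end{equation}
The words $uz$ for which $z$ is $J$-safe in $\phi_u$ form a fraction at most $\psi(k,J)$ of $\mbD^{k'+k}$. It remains to count the words $uz$ that are $(\ell+1)J$-safe in $\phi$ although $z$ is not $J$-safe in $\phi_u$. To each of these assign one output $q$ with $z\in\mbL_u(q)$ and $|\mbL_u(q)|\ge J$.

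Fix $q$, and let $\mbF$ be the set of prefixes $u$ of the words assigned to it. If some $\mbL(q')$ contained $\ell+1$ members of $\mbF$, then by (\ref{split}) the list $\mbL(q'q)$ would have at least $(\ell+1)J$ members. It would also contain an $(\ell+1)J$-safe word, which is impossible. So each output is consistent with the input sequences of at most $\ell$ members of $\mbF$, and $|\mbF|\le M_\ell(\tau k')$.

Next take $u\in\mbF$ and any $q'$ with $u\in\mbL(q')$. Again $\mbL(q'q)$ contains an $(\ell+1)J$-safe word, so $|\mbL_u(q)|<(\ell+1)J$. Thus at most $(\ell+1)JM_\ell(\tau k')$ words are assigned to $q$. Summing over the $|\mbQ|^{\tau k}$ choices of $q$ proves (\ref{mult}). $\Box$

{\em Proof of Theorem \ref{lowerthm}:} By continuity, there are $B\in(C_{0,\ell},R)$ and $\theta>(\Gamma-B)/(R-B)>1$ such that $\log(\ell+1)/\log\theta>b$. There is also a $K$ such that $M_\ell(t)\le K2^{tB}$ for all $t$. Put
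\[
\delta:=\theta(R-B)-(\Gamma-B)>0,\qquad k_j:=\lceil\theta^{\,j+j_0}\rceil,\quad j\ge0,
\]
where $j_0$ is large enough for $k_j$ to be strictly increasing. Apply (\ref{mult}) with $k=k_j$, $k'=k_{j+1}-k_j$ and $J=(\ell+1)^j$. Its last term is at most
\[
K(\ell+1)^{j+1}2^{-\tau[(R-B)k_{j+1}-(\Gamma-B)k_j]}
\le K2^{\tau(\Gamma-B)}(\ell+1)^{j+1}2^{-\tau\delta\theta^{\,j+j_0}}.
\]
The sum of these terms over $j\ge0$ is finite and tends to zero as $j_0\to\infty$. Fix $j_0$ so that it is less than one. Then $\psi(k_j,(\ell+1)^j)<1$ for all $j$, so every code has a list of size at least $(\ell+1)^j$ at depth $k_j$.

If $k_j\le k<k_{j+1}$, apply this to $\phi_u$ for any word $u$ of length $k-k_j$. By (\ref{split}), $L_\phi(k)\ge(\ell+1)^j$. This is at least a constant multiple of $k^{\log(\ell+1)/\log\theta}$, with a constant that does not depend on $\phi$. $\Box$

\subsection{Lists Can Grow Slowly}

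The construction controls the shape of a list, and its size then follows.

\begin{dfn}[Spread]
A {\em cluster} is a nonempty set $\mbL$ of words of a common length $k$. If its words have $\pi_i$ distinct prefixes of length $i$, its {\em spread} and {\em truncated spread} are
\[
\Sigma(\mbL):=\sum_{i=1}^k(\pi_i-1),\qquad \Sigma_\ell(\mbL):=\sum_{i=1}^k\min\{\pi_i-1,\ell\}.
\]
For given $\ell\ge1$ and $r\in(0,1)$, the cluster is {\em bushy} if $\Sigma_\ell(\mbL)<(1-r)\Sigma(\mbL)$.
\end{dfn}

$\diamondsuit$

\begin{lem}[Shape Bounds Size]
\label{shapelem}
Put $b_r:=\log(\ell+1)/\log((\ell+1)/r)\in(0,1)$. There is a constant $\kappa_0=\kappa_0(\ell,r)$ with the following property. If a cluster $\mbL$ of at least two words of length $k$ has no bushy subset, then
\[
\Sigma(\mbL)\le\frac{\ell k}{1-r},\qquad |\mbL|\le\kappa_0\,\Sigma(\mbL)^{b_r}.
\]
\end{lem}

{\em Proof:} The first bound holds because $\mbL$ is not bushy and $\Sigma_\ell\le\ell k$. For the second, write $b=b_r$ and note that $(\ell+1)^{1-b}r^b=1$. Put
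\[
\zeta:=\left(\frac{\ell}{\ell+1}\right)^{1-b}<1,\qquad\kappa_0:=\frac{\ell+1}{1-\zeta},
\]
and use induction on $|\mbL|$. Since $\Sigma\ge1$, the claim holds when $|\mbL|\le\ell+1$.

Otherwise, order $\mbL$ lexicographically. Define the {\em gap} between two neighbours to be $k$ minus the length of their longest common prefix. Then $\pi_i-1$ is the number of gaps exceeding $k-i$. Hence $\Sigma$ is the sum of all gaps, and $\Sigma_\ell$ is the sum of the $\ell$ largest. Cutting at these $\ell$ gaps divides $\mbL$ into $\ell+1$ smaller clusters, whose spreads add up to $\Sigma-\Sigma_\ell\le r\Sigma$.

Suppose that $j$ of them are not singletons. By induction and concavity,
\[
|\mbL|\le(\ell+1-j)+\kappa_0\,j^{1-b}(r\Sigma)^b
=(\ell+1-j)+\kappa_0\left(\frac{j}{\ell+1}\right)^{1-b}\Sigma^b .
\]
If $j=\ell+1$, this equals $\kappa_0\Sigma^b$. If $j\le\ell$, it is at most $\ell+1+\kappa_0\zeta\Sigma^b\le\kappa_0\Sigma^b$. $\Box$

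\begin{thm}[Sublinear Upper Bound]
\label{upperthm}
Let $\ell\ge1$, $R>0$ and $B<R<C$. Suppose that some distribution $P$ on $\mbS$ satisfies
\begin{equation}
-\log p_j\ge C(j-1)-(C-B)\min\{j-1,\ell\},\qquad j\ge2.
\label{profile}
\end{equation}
Let
\begin{equation}
b>\frac{\log(\ell+1)}{\log\dfrac{(\ell+1)(C-B)}{R-B}}.
\label{bstar}
\end{equation}
Then for every sufficiently large $\tau$ there are a constant $\kappa$ and a $(\lceil2^{\tau R}\rceil,\tau)$ tree code in which every nonempty list $\mbL$ at every depth $k$ satisfies $|\mbL|\le\kappa k^b$ and $\Sigma(\mbL)\le\kappa k$.
\end{thm}

{\em Proof:} Choose $r$ with $(R-B)/(C-B)<r<1$ and $b_r\le b$, and put $R':=B+r(C-B)>R$. Let $m:=4\lceil2^{\tau R}\rceil$, and take $\tau$ so large that
\[
m\ge128,\qquad x:=64m\,2^{-\tau R'}\le1/64 .
\]
Label the $m$-ary tree at random, drawing all symbols of all labels independently from $P$. A {\em defect} is a bushy cluster that is contained in some list. By Lemma \ref{shapelem}, it suffices to find a labelling and a complete $(m/4)$-ary subtree, starting at the empty word, that contains no defect.

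{\em Step 1: The load of a word.} A fixed cluster lies in some list with probability $\prod_ip_{\pi_i}^\tau$, where $p_1=1$. If the cluster is bushy, (\ref{profile}) bounds this by
\[
2^{-\tau[C\Sigma-(C-B)\Sigma_\ell]}\le2^{-\tau R'\Sigma}.
\]
The {\em root} of a bushy cluster is the longest common prefix of its words. Its {\em height} $h$ is the word length minus the length of the root, so $1\le h\le\Sigma$. Its {\em marker} is its lexicographically first word. Define the {\em load}
\[
\Lambda(u):=\sum_{\text{defects with root }u}(4/m)^h .
\]
Since every input has an output, $\Lambda(u)$ depends only on the labels of proper extensions of $u$.

The paths from the root to the words of a cluster form a plane tree with $\Sigma+h$ edges, each carrying a digit. There are at most $4^{\Sigma+h}$ plane trees with this many edges. So at most $(4m)^{\Sigma+h}$ clusters have a given root, spread and height, and
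\begin{equation}
\mathbb E\Lambda(u)\le\sum_{\Sigma\ge1}\sum_{h=1}^{\Sigma}(4m)^\Sigma16^h2^{-\tau R'\Sigma}\le\sum_{\Sigma\ge1}\Sigma x^\Sigma\le\frac1{32}.
\label{load}
\end{equation}

{\em Step 2: Avoiding large loads.} Let $\mbZ_0:=\{u:\Lambda(u)>1/2\}$. Let $\mbZ_{j+1}$ consist of $\mbZ_0$ and the words with more than $m/4$ children in $\mbZ_j$. These sets increase with $j$; call their union $\mbZ$. The event $u\in\mbZ_j$ depends only on the labels of proper extensions of $u$. Hence these events are independent for the different children of one word.

By (\ref{load}), $\Pr(u\in\mbZ_0)\le1/16$. Suppose that $\Pr(u\in\mbZ_j)\le1/8$ for all $u$. Then the number of children of a given word that lie in $\mbZ_j$ has mean and variance at most $m/8$. By Chebyshev's inequality, it exceeds $m/4$ with probability at most $8/m\le1/16$. Thus $\Pr(u\in\mbZ_{j+1})\le1/8$ as well, and so $\Pr(u\in\mbZ)\le1/8$.

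Fix a labelling for which the empty word is outside $\mbZ$. Every word outside $\mbZ$ has load at most $1/2$, and has at most $m/4$ children in $\mbZ$.

{\em Step 3: Avoiding markers.} For a word $u$, consider the defects for which $u$ lies on the path from the root to the marker $z$, endpoints included. Let $\Phi(u)$ be the sum of $(4/m)^{|z|-|u|}$ over these defects, where $|\cdot|$ denotes length. Every marker has $\Phi\ge1$. Call $u$ {\em viable} if $u\notin\mbZ$ and $\Phi(u)<1$. The empty word is viable, since $\Phi=\Lambda$ there.

Let $u$ be viable. For each child $u'$ write $\Phi(u')=\Lambda(u')+\Psi(u')$, where $\Psi(u')$ collects the defects whose roots are proper prefixes of $u'$. Each such defect also contributes to $\Phi(u)$, and its marker extends only one child of $u$. Therefore
\[
\sum_{u'}\Psi(u')\le\frac m4\Phi(u)<\frac m4 .
\]
So fewer than $m/2$ children have $\Psi\ge1/2$. At most $m/4$ children lie in $\mbZ$, and all remaining children are viable. Thus every viable word has at least $m/4$ viable children.

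Keep exactly $m/4$ of them at each step. The resulting subtree contains no marker, and hence no defect. Renaming the children of each word does not change any spread, so this subtree is the required code. $\Box$

{\bf Remarks:} Step 2 is the usual recursion for regular subtrees of a random tree \cite{pakes}, and Step 3 is a weight argument in the manner of Erd\H{o}s and Selfridge \cite{erdos}. Their purpose is to cancel the factor $m^h$ in the number of clusters. In block coding, the same saving comes from deleting one codeword of each bad tuple. Here the deletions must leave every surviving word with enough children.

\section{State Estimation above the Zero-Error Capacity}
\label{estsec}

\subsection{Prior Work and Formulation}

The threshold $C_0$ for bounded errors was established in \cite{matveev,nair}, and extended to finite-state channels by Saberi, Farokhi and Nair \cite{saberi}. These results concern the distance from the state to a single estimate. They give no lower bound on the number of estimates needed, or on the volume of the posterior range.

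Consider the plant and coder
\begin{equation}
X(t+1)=AX(t)+V(t)\in\mathbb R^n,\qquad Y(t)=GX(t)+W(t),\qquad S(t)=\gamma(t,Y(0:t))\in\mbS .
\label{plant}
\end{equation}
The coder $\gamma$ may be time-varying and have unlimited memory, but it does not see the channel outputs. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, put
\[
H:=\sum_{i:|\lambda_i|>1}\log|\lambda_i|.
\]
Norms are Euclidean, and $\mbB_c$ is the closed ball of radius $c$ about the origin. The assumptions are as follows.
\begin{description}
\item[A1:] The pair $(G,A)$ is observable.
\item[A2:] $X(0)$, $V$ and $W$ are unrelated. The ranges of $X(0)$ and $W$ are uniformly bounded and contain zero. The range of $V$ consists of all sequences in $\mbB_c$, for some $c>0$.
\item[A3:] $(X(0),V,W)\leftrightarrow S(0:t)\leftrightarrow Q(0:t)$ for every $t$.
\end{description}
Thus $\llb X(t)|q(0:t-1)\rrb$ consists of the states at time $t$ of those admissible trajectories whose channel inputs lie in $\mbR(q(0:t-1))$.

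\begin{dfn}[Growth Exponent]
For a given coder, let $N(t)$ be the least integer such that every posterior range $\llb X(t)|q(0:t-1)\rrb$ can be covered by $N(t)$ unit balls. The {\em growth exponent} of the plant and channel is
\[
\beta:=\inf_\gamma\limsup_{t\to\infty}\frac{\log N(t)}{\log t}.
\]
\end{dfn}

$\diamondsuit$

The number $N(t)$ also measures volume. Let $\mu$ denote Lebesgue outer measure, and recall the conditional 0-entropy of \cite{shingin,nair},
\[
\mrh_0[X(t)|Q(0:t-1)]:=\max_{q(0:t-1)}\log\mu\llb X(t)|q(0:t-1)\rrb .
\]

\begin{lem}
\label{vollem}
Under A2--A3, $\mrh_0[X(t)|Q(0:t-1)]=\log N(t)+O(1)$ for $t\ge1$, with a constant depending only on $n$ and $c$.
\end{lem}

{\em Proof:} The disturbance $V(t-1)$ does not affect $S(0:t-1)$. So each posterior range has the form $\mbK+\mbB_c$, with $\mbK$ bounded. Take a maximal subset of $\mbK$ with pairwise distances greater than $2c$, and let $J$ be its size. The range contains $J$ disjoint balls of radius $c$ and is covered by $J$ balls of radius $3c$. Its volume and its covering number are therefore both within constant factors of $J$. $\Box$

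\subsection{LTI Systems with Disturbances}

The main result can now be stated. By Lemma \ref{vollem}, it holds equally with $N(t)$ replaced by the worst-case posterior volume.

\begin{thm}[Three Regimes]
\label{mainthm}
Let the plant (\ref{plant}) be observed over a finite memoryless channel without feedback, and assume A1--A3.
\begin{enumerate}
\item If $H<C_0$, then some coder keeps $N(t)$ bounded. If $H>C_0$, then $N(t)\to\infty$ under every coder.

\item Let $C_0<H<C_\infty$. For every coder, and every $\ell$ with $C_{0,\ell}<H$,
\begin{equation}
\liminf_{t\to\infty}\frac{\log N(t)}{\log t}\ge F_\ell(C_{0,\ell},H)>0 .
\label{mainlow}
\end{equation}
For $\ell=1$, and also for every $\ell$ with $E_\ell\le0$,
\begin{equation}
\beta\le F_\ell(E_\ell,H)<1 .
\label{mainup}
\end{equation}
In particular, (\ref{introbnd}) holds.

\item If $H>C_\infty$, then every coder has $\liminf_t t^{-1}\log N(t)\ge H-C_\infty$, and
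\[
\inf_\gamma\limsup_{t\to\infty}\frac{\log N(t)}{t}=H-C_\infty .
\]
\end{enumerate}
\end{thm}

The case $H<C_0$ is known \cite{matveev,nair} and is included for completeness. Two lemmas connect the plant with tree codes. The first hides a message in the disturbance, an idea taken from Sahai and Mitter \cite{sahai}. The second is a form of the data rate theorem; see e.g.\ \cite{tatikonda}.

\begin{lem}[From Coders to Tree Codes]
\label{embedlem}
Assume A2--A3 and let $0<R<H$. For every sufficiently large $\tau$, every coder and every $t\ge\tau$, there is a $(\lceil2^{\tau R}\rceil,\tau)$ tree code $\phi$ such that $N(t)\ge L_\phi(\lfloor t/\tau\rfloor)$.
\end{lem}

{\em Proof:} See appendix \ref{embedpf}. $\Box$

\begin{lem}[Quantization]
\label{quantlem}
Assume A1, let $X(0)$, $V$ and $W$ be uniformly bounded, and let $R>H$. For every sufficiently large $\tau$ there are a constant $\rho$, digits $d_k\in[1:\lceil2^{\tau R}\rceil]$ computed from $Y(0:k\tau)$, and a map $\hat x$ from words to $\mathbb R^n$, such that
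\[
\|X(k\tau)-\hat x(d_1\cdots d_k)\|\le\rho,\qquad k\ge1 .
\]
\end{lem}

{\em Proof:} See appendix \ref{quantpf}. $\Box$

\subsubsection{Proof of the Lower Bounds}

Suppose that $C_{0,\ell}<H\le C_\infty$. Take $R\in(C_{0,\ell},H)$, so that $R<\Gamma$, and take $0<b<F_\ell(C_{0,\ell},R)$. By Lemma \ref{embedlem} and Theorem \ref{lowerthm}, there is a $\tau$ such that $N(t)\ge\lfloor t/\tau\rfloor^b$ for all large $t$. With $\ell=1$, this shows that $N(t)\to\infty$ whenever $C_0<H\le C_\infty$. If $H<C_\infty$, letting $b\uparrow F_\ell(C_{0,\ell},R)$ and $R\uparrow H$ gives (\ref{mainlow}).

Now suppose that $C_\infty<R<H$, and take the tree code of Lemma \ref{embedlem}. The uniform distribution on $\mbD^k$ induces a distribution on $\mbS^{k\tau}$. By Lemma \ref{I0lem}, $L_\phi(k)\ge2^{k\tau(R-C_\infty)}$. Letting $R\uparrow H$ proves the lower bound in part 3. It also shows that $N(t)\to\infty$ for $H>C_\infty$.

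\subsubsection{Proof of the Upper Bounds}

Take $R>H$, a large $\tau$, and a tree code $\phi$ with $m=\lceil2^{\tau R}\rceil$ digits. The coder sends fixed symbols before time $\tau$. For $k\ge1$, it computes the digit $d_k$ of Lemma \ref{quantlem} and sends $\phi(d_1\cdots d_k)$ at times $k\tau,\dots,(k+1)\tau-1$.

If $(k+1)\tau\le t<(k+2)\tau$, the first $k$ labels have been received, and their list contains $d_1\cdots d_k$. Since $t-k\tau<2\tau$, the state $X(t)$ is within a constant distance of $A^{t-k\tau}\hat x(z)$ for some word $z$ in this list. Hence there is a constant $K$ such that
\begin{equation}
N(t)\le K L_\phi(\lfloor t/\tau\rfloor-1),\qquad t\ge2\tau .
\label{transfer}
\end{equation}
It remains to choose $\phi$.

If $H<R<C_0$, take a zero-error block code with $m$ words of length $\tau$. Label each word by the codeword of its last digit. Then $L_\phi(k)=1$, which completes part 1.

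If $C_0<H<R<C_\infty$, apply Theorem \ref{upperthm} with $C=C_\infty$, $B=E_\ell$ and a distribution $P$ attaining $C_\infty$. In both cases allowed in (\ref{mainup}), $B\le C_0<H$. For $j\ge\ell+1$, condition (\ref{profile}) is exactly (\ref{union}). For $2\le j\le\ell$ it reads $-\log p_j\ge E_\ell(j-1)$, which is vacuous if $\ell=1$ and true if $E_\ell\le0$. Moreover,
\[
(\ell+1)(C_\infty-E_\ell)=\Gamma-E_\ell ,
\]
so the right side of (\ref{bstar}) is $F_\ell(E_\ell,R)$. Using (\ref{transfer}) and letting $R\downarrow H$ gives $\beta\le F_\ell(E_\ell,H)$. The same identity shows that this is less than one, because $H<C_\infty$.

If $C_\infty<H<R$, draw $m$ words of length $\tau$ with independent symbols from $P$. The number lying in a given $\mbR(q)$ is binomial, with mean at most $\bar m:=m2^{-\tau C_\infty}$. It reaches $J:=\lceil6\bar m\rceil$ with probability at most $(e\bar m/J)^J\le2^{-J}$. As $\bar m$ grows exponentially in $\tau$, $|\mbQ|^\tau2^{-J}<1$ for large $\tau$. So some choice has at most $6\bar m$ codewords in every $\mbR(q)$. Labelling by the last digit gives $L_\phi(k)\le(6\bar m)^k$. Now use (\ref{transfer}), and let $\tau\to\infty$ and $R\downarrow H$. $\Box$

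{\bf Example:} The pentagon channel has $\mbS=\mbQ=\mathbb Z/5\mathbb Z$ and $\mbT(s)=\{s,s+1\}$. Here $C_0=\log\sqrt5$ \cite{lovasz}, $C_\infty=\log(5/2)$ and $E_1=\log(5/4)$. A scalar plant is therefore in the power-law regime when $\sqrt5<|A|<5/2$. For $A=2.4$, (\ref{introbnd}) gives $0.28<\beta<0.92$.

\subsection{Matching Exponents}

Consider $a$ parallel links, each carrying a packet of $\nu$ bits per step. At each time, up to $f$ packets may be replaced by arbitrary ones, where $1\le f<a$. The affected links may change with time, and the receiver is not told which they are. Thus $\mbS=\mbQ=(\{0,1\}^\nu)^a$, and $\mbT(s)$ consists of the tuples differing from $s$ in at most $f$ packets.

\begin{cor}[Parallel Links]
\label{linkcor}
Fix $a$, $f$ and $\eta$, and consider plants with $H=\eta\nu$ that satisfy A1--A3. As $\nu\to\infty$, the following hold.
\begin{enumerate}
\item If $2f\le a$ and $a-2f<\eta<a-f$, then
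\[
\beta=\left(\log\frac{2f}{\eta-(a-2f)}\right)^{-1}+O(1/\nu).
\]
\item If $g:=a-f$ divides $a$ and $0<\eta<g$, then
\[
\beta=\frac{\log(a/g)}{\log(a/\eta)}+O(1/\nu).
\]
\end{enumerate}
\end{cor}

{\em Proof:} All sets $\mbT(s)$ and $\mbR(q)$ have the same size $J$, with $2^{f\nu}\le J\le\binom af2^{f\nu}$. For any $P$, the average of $P(\mbR(q))$ over $q$ is $J2^{-a\nu}$. So the uniform distribution is optimal, and
\[
\Gamma=a\nu,\qquad (a-f)\nu-\log\tbinom af\le C_\infty\le(a-f)\nu .
\]

In case 1, two input words that always agree on the first $a-2f$ links have a common output. Hence
\[
(a-2f)\nu-2\log\tbinom af\le E_1\le C_0\le(a-2f)\nu .
\]
For large $\nu$ we have $C_0<H<C_\infty$, and both bounds in (\ref{introbnd}) have the stated form.

In case 2, put $\ell:=a/g-1\ge1$. Any $\ell+1$ inputs have a common output, obtained by copying $g$ packets from each. So $C_0=C_{0,\ell}=0$. The bounds on $C_\infty$ give $-O(1)\le E_\ell\le0$. Now apply (\ref{mainlow}) and (\ref{mainup}) with this $\ell$. $\Box$

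{\bf Remark:} In case 1, the limiting exponent takes every value in $(0,1)$ as $\eta$ crosses the interval between the two capacities. So no smaller interval than $(0,1)$ has endpoints that bound $\beta$ for all plants and channels in the power-law regime.

The bounds also match on a fixed channel when the plant is only slightly unstable. The result covers channels over which no unstable plant can be estimated with bounded error.

\begin{cor}[Small Entropy Rates]
Fix a channel with $C_0=0<C_\infty$. Let $\ell$ be the largest integer such that any $\ell+1$ input symbols, not necessarily distinct, have a common output. Then, under A1--A3,
\[
\beta=\frac{\log(\ell+1)}{\log(1/H)+O(1)}\qquad\text{as }H\downarrow0,
\]
where the implied constant depends only on the channel.
\end{cor}

{\em Proof:} Here $\ell\ge1$ because $C_0=0$, and $\ell$ is finite because $C_\infty>0$. Since $C_{0,\ell}=0$, (\ref{mainlow}) gives $\beta\ge\log(\ell+1)/\log(\Gamma/H)$.

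For the uniform distribution, $0<p_{\ell+2}<1$. Put $C:=-(\log p_{\ell+2})/(\ell+2)$. Dividing $j$ inputs into disjoint groups of $\ell+2$ shows that
\[
-\log p_j\ge C(\ell+2)\left\lfloor\frac j{\ell+2}\right\rfloor\ge C\max\{j-1-\ell,0\}.
\]
This is (\ref{profile}) with $B=0$. For $H<C$, Theorem \ref{upperthm} and (\ref{transfer}) then give $\beta\le\log(\ell+1)/\log((\ell+1)C/H)$. $\Box$

\subsection{The Roles of Disturbances and Feedback}

The power law requires both a continuing disturbance and the absence of feedback.

\begin{thm}
\label{contrastthm}
Assume A1, let $X(0)$ be bounded, and let $H<C_\infty$.
\begin{enumerate}
\item Suppose that $V=0$ and $W=0$. Then there are a coder without feedback and constants $J$, $K$ and $\varrho<1$ such that every posterior range at time $t$ is covered by $J$ balls of radius $K\varrho^t$.
\item Suppose that $V$ and $W$ are uniformly bounded, and that $S(t)$ may also depend on $Q(0:t-1)$, with $Q(t)\in\mbT(S(t))$ as before. Then some coder keeps $N(t)$ bounded.
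\end{enumerate}
\end{thm}

{\em Proof:} For part 1, choose $\alpha>1$ and $R<C_\infty$ such that the entropy rate of $\alpha A$ is less than $R$. Apply Lemma \ref{quantlem} to the undisturbed plant with state $\alpha^tX(t)$ and output $\alpha^tY(t)$. Transmit the digits as before, using Theorem \ref{upperthm} with $\ell=1$, $C=C_\infty$ and $B=\min\{E_1,0\}$. Condition (\ref{profile}) follows from (\ref{union}).

Every list at depth $k$ has spread at most $\kappa k$. Fix $\varepsilon\in(0,1)$ and put $k':=\lceil(1-\varepsilon)k\rceil$. The prefix counts $\pi_i$ of a list are nondecreasing, so $(\pi_{k'}-1)\varepsilon k\le\kappa k$. Thus the list has at most $1+\kappa/\varepsilon$ prefixes of length $k'$. The correct prefix locates $X(k'\tau)$ to within $\rho\alpha^{-k'\tau}$. For $(k+1)\tau\le t<(k+2)\tau$, it therefore locates $X(t)$ to within
\[
\rho\,\alpha^{-(1-\varepsilon)k\tau}\max\{1,\|A\|\}^{(\varepsilon k+2)\tau}.
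\]
This decays exponentially if $\varepsilon$ is small.

Part 2 uses Shannon's list-reduction scheme \cite{shannon}. Take $H<R<C_\infty$, a distribution $P$ attaining $C_\infty$, and the $m=\lceil2^{\tau R}\rceil$ digits of Lemma \ref{quantlem}. Both ends know the current list, of size $J_k$ say. They assign labels to its $mJ_k$ one-digit extensions by a fixed rule that uses each $s\in\mbS^\tau$ at most $\lceil mJ_kP^\tau(s)\rceil$ times, where $P^\tau$ is the product distribution. Whatever output is received,
\[
J_{k+1}\le m2^{-\tau C_\infty}J_k+|\mbS|^\tau .
\]
For large $\tau$ the coefficient of $J_k$ is less than one. So the lists are bounded, and so is $N(t)$, as in (\ref{transfer}). $\Box$

\subsection{Discussion}

In \cite{nair}, the threshold for bounded errors is $C_0$ whether or not the plant is disturbed. Volume separates the two cases. For a noiseless plant, the posterior volume can be driven to zero at every entropy rate below the peak rate of $\mrI_0$. An arbitrarily small ball of disturbances lowers the threshold for bounded volume to the peak rate of $\mrI_*$. The peak rate of $\mrI_0$ then marks the onset of exponential growth. Strictly between the two rates, the best attainable conditional 0-entropy has order $\log t$.

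There is also a consequence for estimators that track several hypotheses. If an estimator issues a fixed number of candidates, one of which is always within a fixed distance of the state, then $N(t)$ is bounded. Under the assumptions of Theorem \ref{mainthm}, this forces $H\le C_0$, however many candidates are allowed.

\section{Conclusion}

This paper studied the size of the posterior range of a disturbed LTI plant observed over a finite memoryless channel without feedback. Under good coders, this size is bounded for $H<C_0$, grows polynomially but sublinearly for $C_0<H<C_\infty$, and grows exponentially for $H>C_\infty$. The polynomial exponent was determined asymptotically for two families of parallel links with long packets, and for small entropy rates when $C_0=0<C_\infty$.

For a general fixed channel and plant, the exponent has only been bracketed. The precise growth at $H=C_0$ and at $H=C_\infty$ has not been determined. The codes of Theorem \ref{upperthm} come from an existence argument, and it is open whether efficiently encodable and decodable codes attain the same exponents.

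\appendices

\section{Proof of Lemma \ref{I0lem}}
\label{I0pf}

Apply the definition of $C_\infty$ to the distribution of the first symbol. This gives an output $q(0)$ such that the first symbol lies in $\mbR(q(0))$ with probability at least $2^{-C_\infty}$. Condition on that event and repeat for the next symbol. After $t$ steps, the first claim follows.

If the input word has range $\mbF\subseteq\mbS^t$, its posterior ranges are the nonempty sets $\mbF\cap\mbR(q)$. The first claim, applied to the uniform distribution on $\mbF$, gives $\mrI_0\le tC_\infty$.

Conversely, let $P$ attain $C_\infty$. Group the words of $\mbS^t$ by their symbol counts, and let $\mbF$ be the most probable group under the product distribution $P^t$. There are at most $(t+1)^{|\mbS|}$ groups, and $P^t$ is constant on each. Hence
\[
\frac{|\mbF\cap\mbR(q)|}{|\mbF|}\le\frac{P^t(\mbR(q))}{P^t(\mbF)}\le(t+1)^{|\mbS|}2^{-tC_\infty}
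\]
for all $q$. An input with range $\mbF$ thus has $\mrI_0\ge tC_\infty-|\mbS|\log(t+1)$. Divide by $t$ and let $t\to\infty$.

\section{Proof of Lemma \ref{embedlem}}
\label{embedpf}

Let $\mbU$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus greater than one, and let $A_+$ be the restriction of $A$ to $\mbU$. Then $|\det A_+|=2^H$, and $A_+^{-j}\to0$ as $j\to\infty$. Let $\sigma>0$ be the least singular value of $A_+$, and put $\Delta:=\max\{3,4c/\sigma\}$. Take $\tau$ so large that the least singular value of $A_+^{\tau-1}$ is at least $2/\sigma$.

Choose a maximal set $\mbD\subset\mbU\cap\mbB_c$ whose images under $A^{\tau-1}$ are pairwise at least $\Delta$ apart. Balls of radius $\Delta$ about these images cover $A^{\tau-1}(\mbU\cap\mbB_c)$. Comparing volumes in $\mbU$ gives
\[
|\mbD|\ge(c/\Delta)^{\dim\mbU}\,2^{(\tau-1)H}.
\]
For large $\tau$ this is at least $\lceil2^{\tau R}\rceil$. Discard digits until exactly that many remain.

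Given $t\ge\tau$, put $k:=\lfloor t/\tau\rfloor$ and $t_j:=t-(k-j)\tau$ for $j\in[0:k]$. To a word $d_1\cdots d_k$ associate the trajectory with $X(0)=0$, $W=0$, $V(t_{j-1})=d_j$ for $j\in[1:k]$, and $V=0$ at all other times. It is admissible by A2, and
\[
X(t_0)=0,\qquad X(t_j)=A^{\tau-1}\big(AX(t_{j-1})+d_j\big)\in\mbU .
\]
The channel inputs before time $t_0$ do not depend on the word, and $S(t_{j-1}:t_j-1)$ depends only on $d_1\cdots d_j$. These blocks define a tree code $\phi$ down to depth $k$. Extend it arbitrarily to greater depths.

Take two distinct words, and let $e_j$ be the difference between their states at time $t_j$. At the first index where the words differ, $\|e_j\|\ge\Delta$. Whenever $\|e_j\|\ge\Delta$ and $j<k$,
\[
\|e_{j+1}\|\ge\frac2\sigma\big(\sigma\|e_j\|-2c\big)\ge\|e_j\|.
\]
So distinct words give states at time $t$ that are at least $3$ apart, and no unit ball contains two of them.

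Finally, take any possible output for the times before $t_0$, followed by an output whose list has size $L_\phi(k)$. By A3, the states of all words in this list lie in the corresponding posterior range. Hence $N(t)\ge L_\phi(k)$.

\section{Proof of Lemma \ref{quantlem}}
\label{quantpf}

By observability and the noise bounds, there is a constant $c_1$ such that, for $t\ge n-1$, a fixed linear function $\tilde X(t)$ of $Y(t-n+1:t)$ satisfies $\|\tilde X(t)-X(t)\|\le c_1$.

The ellipsoid $A^\tau\mbB_1$ has the singular values $\sigma_i(A^\tau)$ as its semi-axes. It can thus be covered by at most $K_n\prod_i\max\{1,\sigma_i(A^\tau)\}$ balls of radius $1/2$, where $K_n$ depends only on $n$. Yamamoto's theorem \cite[Theorem 3.3.21]{horn} states that $\sigma_i(A^\tau)^{1/\tau}\to|\lambda_i|$ when both lists are in decreasing order. So for all large $\tau\ge n$, $\lceil2^{\tau R}\rceil$ balls suffice. Denote their centres by $\xi_d$.

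Let $c_2$ be a uniform bound on $\|X((k+1)\tau)-A^\tau X(k\tau)\|$. Choose $\rho>0$ at least as large as both $\sup\|X(0)\|$ and $2(2c_1+c_2)$. Define
\[
\hat x_0:=0,\qquad \hat x_{k+1}:=A^\tau\hat x_k+\rho\,\xi_{d_{k+1}},
\]
where $d_{k+1}$ is the first digit that minimizes $\|\hat x_{k+1}-\tilde X((k+1)\tau)\|$. The recursion defines $\hat x_k$ as a function of $d_1\cdots d_k$.

Suppose that $\|X(k\tau)-\hat x_k\|\le\rho$, which is true for $k=0$. Then some digit $d$ satisfies
\[
\|A^\tau(X(k\tau)-\hat x_k)-\rho\,\xi_d\|\le\rho/2 .
\]
The minimized distance is therefore at most $\rho/2+c_1+c_2$. It follows that
\[
\|X((k+1)\tau)-\hat x_{k+1}\|\le\rho/2+2c_1+c_2\le\rho ,
\]
which completes the induction.

\end{document}
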